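# On the Number of Seeds that ssSGM Needs: A Polynomial Lower Bound and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ssSGM algorithm uses Frank–Wolfe iterations and $s$ seeds to find and align a common core of $K$ vertices in two graphs. We analyze it, with random tie-breaking, on correlated Erdős–Rényi graphs with $n$ vertices each, fixed edge probability $p\ne\frac12$, fixed correlation $\varrho>0$, $K=\lfloor n^\alpha\rfloor$ and $s\le K/2$. For $\frac12<\alpha<\frac45$ we prove a sharp threshold, with an explicit constant, at order $K\sqrt{(\log n)/n}$ seeds. With high probability, above the threshold three iterations recover the core exactly, and below it the match ratio tends to zero for every run of at most $n^\delta$ iterations, for some $\delta>0$. This holds even when the two cores are identical. For $\alpha\le\frac12$ and for $\alpha>\frac45$, logarithmically many seeds suffice. Thus the matchability theorem of Meng, Lou, Lin, Lyzinski and Fishkind cannot be extended to a guarantee for their algorithm without polynomially many seeds.

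**MSC2020 subject classifications:** 05C60, 05C80, 90C26

## 1 Background and overview

Meng et al. (2023) study two graphs that share only a core of $K$ vertices. They relax the problem of aligning the cores to an indefinite quadratic program, and their ssSGM algorithm runs at most 30 Frank–Wolfe iterations on it, starting from the barycenter. It extends the FAQ and SGM algorithms (Vogelstein et al., 2015; Fishkind et al., 2019). Following Lyzinski et al. (2016), they prove that the relaxation is exact. For Erdős–Rényi graphs with fixed $p$, fixed $\varrho>(1-2p)^2$ and $K=\omega(\log n)$, the true alignment is almost always the only global maximizer, and no seeds are needed for this. Their evidence that ssSGM finds the maximizer is experimental.

Earlier work suggests that a few seeds should be enough. When all vertices are in the core, $O(\log n)$ seeds and one linear assignment recover the alignment (Lyzinski et al., 2014), and the matrix of that assignment problem is a summand of the Frank–Wolfe gradient. Fang et al. (2018) show that Frank–Wolfe converges in two steps from any permutation with $n^{1/2+\gamma}$ correct pairs; see Yu et al. (2021) and Araya et al. (2022) for related refinement guarantees. Lower bounds in nearby settings are information-theoretic (Huang et al., 2024; Shiu et al., 2026; Fraiman and Nisenzon, 2026), or concern online algorithms on independent graphs (Gamarnik et al., 2026). We know of no earlier lower bound on the number of seeds for ssSGM.

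**We make two contributions.** **First**, for $\frac12<\alpha<\frac45$ and $p\neq\frac12$, we prove that ssSGM needs order $n^{\alpha-1/2}\sqrt{\log n}$ seeds to succeed within $n^\delta$ iterations. The exponent approaches $3/10$, on instances that one linear assignment solves from $O(\log n)$ seeds. **Second**, we prove an upper bound with the same leading constant, and show that the requirement drops to $O(\log n)$ on both sides of this window. In particular, enlarging the core can turn success into failure.

The cause is that the gradient at the barycenter contains degree fluctuations of order $K\sqrt{(\log n)/n}$, added along whole rows and columns. These cancel when all vertices are matched, but they decide which vertices are chosen when only $K$ are. The first step therefore selects vertices of extreme degree, and keeps few correct pairs. Most of the work is to show that later steps, which reuse the same graphs, do not repair this.

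Section 2 states the results. Sections 3 and 4 prove them, with two longer arguments deferred to the appendices, and Section 5 discusses what remains open.

## 2 The model, the algorithm, and the main results

### 2.1 The random graph model and ssSGM

Fix $p\in(0,1)\setminus\{\frac12\}$, $\varrho\in(0,1]$ and $\alpha\in(0,1)$. Let $K=\lfloor n^\alpha\rfloor$ and $0\le s\le K/2$. The graphs $G$ and $H$ have vertex set $[n]$ and edge probability $p$. For a vertex pair inside the *core* $[K]$, the two edge indicators have correlation $\varrho$. There is no other dependence. The seeds are $[s]$. We write
$$U=[n]\setminus[s],\qquad \mathcal C=[K]\setminus[s],\qquad N=|U|,\qquad k=|\mathcal C|,\qquad L=\log n .$$

Let $A,B$ be the $\pm1$-adjacency matrices. Their diagonals may be $-1$, as in the algorithm of Meng et al., or $0$, as in their theorem.

Let $\Pi$ be the set of binary $U\times U$ matrices with $k$ ones, no two in a row or column. We view these as matchings, which *use* certain rows (vertices of $G$) and columns (vertices of $H$). A pair $(i,j)$ is *correct* if $i=j\in\mathcal C$. Let $\tau(X)$ count the correct pairs of $X$, and let $X^\star$ be the matching with $\tau(X^\star)=k$. The match ratio of $X$ is $\tau(X)/k$.

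For $Z$ in the convex hull of $\Pi$, put $\hat Z=I_s\oplus Z$ and
$$f(Z)=\operatorname{trace}A\hat ZB\hat Z^\top,\qquad M(Z)=\tfrac12\nabla f(Z)=(A\hat ZB)_{U\times U}.$$
The ssSGM algorithm starts at the matrix $Z_0$ with all entries $k/N^2$. Iteration $t$ has two parts.

1. Choose $X_t\in\Pi$ maximizing $\langle M(Z_{t-1}),X\rangle$.
2. Let $Z_t$ maximize $f$ on the segment from $Z_{t-1}$ to $X_t$.

On stopping at some $t\ge1$, it outputs a maximizer of $\langle Z_t,X\rangle$ over $\Pi$.

Ties in the line search go to the point nearest $X_t$. Ties in assignment problems are broken uniformly at random: each problem has its own independent uniform ordering of $\Pi$, and the first maximizer is taken. Hence our labeling of the vertices gives the algorithm no information.

We write *whp* for "with probability tending to one." Constants may depend on the fixed parameters.

### 2.2 The main results

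Define
$$s^*=\frac{|1-2p|}{\varrho\sqrt{2p(1-p)}}\,\Big(2\sqrt{1-\alpha}-\sqrt\alpha\Big)\,K\sqrt{\frac{\log n}{n}} .$$

**Theorem 1.** *Let $\frac12<\alpha<\frac45$ and fix $\epsilon\in(0,1)$.*

*(a) There is $\delta>0$ such that, if $s\le(1-\epsilon)s^*$ and ssSGM is stopped by any rule within $n^\delta$ iterations, then whp its output has at most $\sqrt K$ correct pairs.*

*(b) If $s\ge(1+\epsilon)s^*$, then whp $Z_t=X^\star$ for all $t\ge3$.*

**Theorem 2.** *Let $\alpha\le\frac12$ or $\alpha>\frac45$. There is a constant $C_0$ such that, if $s\ge C_0\log n$, then whp $Z_t=X^\star$ for all $t\ge3$.*

For example, take $p=0.3$, $\varrho=1$ and $s=\lfloor n^{1/5}\rfloor$. Whp ssSGM is exactly right when $\alpha=0.5$, has vanishing match ratio when $\alpha=0.75$, and is exactly right again when $\alpha=0.85$. The matchability theorem of Meng et al. applies in all three cases.

## 3 Convergence from a partly correct matching

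Negating both $A$ and $B$ changes neither $f$ nor $M$. So we may assume that their off-diagonal entries have mean $\theta=|1-2p|\in(0,1)$ and variance $\sigma^2=1-\theta^2$, and that their diagonals are a constant in $[-1,1]$. Let $\bar A=A-\mathbb EA$ and $\bar B=B-\mathbb EB$. For unordered vertex pairs $e,e'$,
$$\mathbb E\,A_eB_{e'}=\theta^2+\varrho\sigma^2\,\mathbf 1[e=e'\subseteq[K]].\tag{1}$$

Besides the usual concentration inequalities, we use two standard facts.

- The spectral norm satisfies $\mathbb P(\|\bar A\|>C(\sqrt n+x))\le4e^{-x^2}$ for $x>0$, and likewise for $\bar B$ (Vershynin, 2018, Corollary 4.4.8).
- A sum of $m$ independent copies of a fixed bounded, centered variable of variance $\sigma^2$ exceeds $z\sigma\sqrt m$ with probability $e^{-(1+o(1))z^2/2}$, when $z\to\infty$ and $z=o(m^{1/6})$. This is Cramér's estimate (Feller, 1971, XVI.7).

**Lemma 1.** *Whp the following hold. For all $P,Q\in\Pi$, with $u=k-\tau(P)$ and $v=k-\tau(Q)$,*
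$$\langle M(P),X^\star-Q\rangle\ge\varrho\sigma^2\tau(P)\,v-C\sqrt{Kv(u+v)L}.\tag{2}$$
*For every $R\subseteq U$ and every injection $\phi:R\to U$ with $\tau$ correct pairs,*
$$\sum_{e\subseteq R}\big(A_eB_{\phi(e)}-\theta^2\big)\ge\varrho\sigma^2\binom\tau2-C|R|^{3/2}\sqrt L.\tag{3}$$

**Proof.** For (2), assume $v\ge1$. The left side is a signed sum of $2vK$ products, and each $(A_e,B_e)$ affects at most eight of them. By (1), its mean is at least $\varrho\sigma^2\tau(P)v-O(v)$. For large $C$, McDiarmid's inequality bounds the failure probability by $n^{-5(u+v)}$. There are at most $n^{3(u+v)}$ choices of $(P,Q)$ with given $u,v$, so a union bound applies. For (3), the same argument gives failure probability at most $n^{-4|R|}$, against at most $n^{2|R|}$ choices. ∎

On the segment searched in iteration $t$, the derivative of $f$ is affine, and it is nonnegative at $Z_{t-1}$. Therefore
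$$\langle M(X_t),X_t-Z_{t-1}\rangle>0\quad\Longrightarrow\quad Z_t=X_t.\tag{4}$$

The next lemma adapts the two-step theorem of Fang et al. (2018) to subgraphs.

**Lemma 2.** *Fix $\gamma>0$, let $n$ be large, and suppose (2) holds. If $Z_1=X_1$ and $\tau(X_1)\ge\sqrt K\,n^\gamma$, then $Z_t=X^\star$ for all $t\ge3$.*

**Proof.** Suppose the current iterate is $P\in\Pi$ with $\tau(P)\ge\sqrt Kn^\gamma$, and let $Q$ be the next assignment. The left side of (2) is at most zero, so
$$v=O\big(KLu/\tau(P)^2\big)=o(u).$$
If $u=0$, the iterate stays at $X^\star$. Otherwise apply (2) with $P$ and $Q$ exchanged. Since $|M(Q)_{ij}|\le K$,
$$\langle M(Q),Q-P\rangle\ge\varrho\sigma^2(k-v)u-Cu\sqrt{2KL}-2Kv>0 .$$
By (4), the next iterate is $Q$. Hence $Z_2$ has $O(KLn^{-2\gamma})$ incorrect pairs, and $Z_3$ has $O(L^2n^{-2\gamma})<1$. ∎

## 4 The first iteration, and the proofs of the theorems

### 4.1 The gradient at the barycenter

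For $i,j\in U$, let $x_i=N^{-1}\sum_{l\in U}A_{il}-\theta$ and $y_j=N^{-1}\sum_{l\in U}B_{jl}-\theta$. Then
$$M(Z_0)_{ij}=\sum_{l\le s}A_{il}B_{lj}+k(\theta+x_i)(\theta+y_j).$$
Define the *scores* $g_i=x_i/(\sigma\sqrt{2L/n})$ and $g'_j=y_j/(\sigma\sqrt{2L/n})$, and put
$$\kappa=\theta\sigma k\sqrt{2L/n},\qquad \beta=\varrho\sigma^2s/\kappa,\qquad a=\sqrt{1-\alpha},\qquad \beta^*=2a-\sqrt\alpha .$$
We have $\beta^*>0$ exactly when $\alpha<\frac45$, and in that case $\beta=(K/k)\beta^*s/s^*$.

By Cramér's estimate, a given score exceeds a fixed $x>0$ with probability $n^{-x^2+o(1)}$, and whp all scores lie in $[-2,2]$. Applying Hoeffding's inequality to the seed term, whp we have, uniformly in $i,j$,
$$M(Z_0)_{ij}=\theta^2K+\kappa\Big(g_i+g'_j+\beta\,\mathbf 1[(i,j)\text{ correct}]\Big)+O\big(\sqrt{sL}+L\big).\tag{5}$$
Choose $C_0$ so that the error term is at most $\varrho\sigma^2s/20$ whenever $s\ge C_0L$. If $\alpha>\frac12$ and $\beta\le10$, the error term is $o(\kappa)$, whether or not $s\ge C_0L$.

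### 4.2 Key lemmas

**Lemma 3.** *Let $\alpha>\frac12$ and $\beta\le10$, and fix a sufficiently small $\eta>0$. Whp the following hold.*

*(a) Every pair $(i,j)$ of $X_1$ satisfies*
$$(a-g_i)_++(a-g'_j)_+\le\beta\,\mathbf 1[(i,j)\text{ correct}]+3\eta .$$

*(b) If $s\ge C_0L$ and $\beta\ge\beta^*+5\eta$, then $\tau(X_1)\ge\sqrt K\,n^{\eta/2}$.*

**Proof.** Put $x=\sqrt\alpha/2-\eta$. We claim that whp:

- in each graph, $o(k)$ scores exceed $a+\eta$;
- in each graph, more than $k$ scores are at least $a-\eta$;
- at least $\sqrt Kn^{\eta/2}$ indices $i\in\mathcal C$ have $g_i,g'_i\ge x$.

The first claim follows from Markov's inequality. For the other two, fix $S$ with $\mathcal C\subseteq S\subseteq U$ and $|S|=\lfloor n/L\rfloor$. Dropping the centered entries inside $S$ changes every score in $S$ by $o(1)$ whp, and makes these scores independent, within and across the graphs. Count the modified scores using the thresholds $a-\eta/2$ and $x+\eta/2$. The counts are binomial, with means $n^{1-(a-\eta/2)^2+o(1)}$ and $\sqrt Kn^{\eta\sqrt\alpha-\eta^2/2+o(1)}$. Chernoff's bound gives the claims.

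(a) Some row and some column of score at least $a-\eta$ are unused by $X_1$. Substitute them for whichever of $i,j$ have score below $a$. This cannot improve $X_1$, so (5) gives the inequality.

(b) We may assume $\tau(X_1)<k/2$. Then $X_1$ has at least two incorrect pairs $(i',j')$ with both scores at most $a+\eta$. Note that $2x+\beta\ge2a+3\eta$, and hence $x+\beta\ge a+3\eta/2$. Suppose $i\in\mathcal C$ has $g_i,g_i'\ge x$ but $(i,i)\notin X_1$. We improve $X_1$ in each of three cases.

- Neither row $i$ nor column $i$ is used. Replacing $(i',j')$ by $(i,i)$ gains at least $(\eta-o(1))\kappa$.
- Just one is used, say in the pair $(i,j)$. Choose $(i',j')\ne(i,j)$, and replace these two pairs by $(i,i),(i',j)$. This gains at least $(\eta/2-o(1))\kappa$.
- Both are used, in pairs $(i,j),(l,i)$. Replace these by $(i,i),(l,j)$. The scores cancel, and the gain is at least $\frac45\varrho\sigma^2s$.

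So every such $(i,i)$ belongs to $X_1$. ∎

**Lemma 4.** *If $\alpha>\frac12$ and $\beta\le10$, then whp $Z_1=X_1$.*

**Lemma 5.** *Let $\frac12<\alpha<\frac45$ and $\epsilon\in(0,1)$. There is $\delta>0$ such that, if $s\le(1-\epsilon)s^*$, then whp the matchings $X_t$ with $t\le n^\delta$ together contain at most $\sqrt K$ distinct correct pairs.*

Lemma 5 is the main step, and is proved in Appendix A. Lemma 4 is proved in Appendix B.

### 4.3 Proofs of the theorems

**Proof of Theorem 1(a).** By Lemma 4, whp the last iterate $Z_t$ is a convex combination of $X_1,\dots,X_t$. By Lemma 5, it is then positive on at most $\sqrt K$ correct pairs.

Condition on $Z_t$ and on the output pairs at which $Z_t$ is positive. If there are fewer than $k$ of these, optimality forces $Z_t$ to vanish on the submatrix of the remaining rows and columns. All completions are then optimal and equally likely. The expected number of correct pairs in the completion is at most $k^2/(N-k)^2=o(1)$. ∎

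**Proof of Theorems 1(b) and 2.** In all cases $s\ge C_0L$ for large $n$.

First suppose $\beta\ge10$. This includes the case $\alpha\le\frac12$, where $\kappa=O(\sqrt L)$. By (5), every correct entry of $M(Z_0)$ exceeds every incorrect one, so $X_1=X^\star$. Since $Z_0$ is the average of the members of $\Pi$, inequality (2) with $P=X^\star$ gives $\langle M(X^\star),X^\star-Z_0\rangle>0$. Thus $Z_1=X^\star$ by (4), and Lemma 2 applies.

Otherwise $\alpha>\frac12$ and $\beta<10$. In Theorem 1(b) we have $\beta\ge(1+\epsilon)\beta^*$ with $\beta^*>0$. In Theorem 2 we have $\beta\ge0>\beta^*$. Either way $\beta\ge\beta^*+5\eta$ for a small fixed $\eta$, and Lemmas 3(b), 4 and 2 finish the proof. ∎

## 5 Discussion, future work

The failure in Theorem 1(a) is easy to avoid. With $s\ge C_0\log n$, Hoeffding's inequality shows that whp every correct entry of the seed matrix $\sum_{l\le s}A_{il}B_{lj}$ exceeds every incorrect one. An assignment on that matrix alone, which is the method of Lyzinski et al. (2014), therefore returns $X^\star$ for every $\alpha$. By (2), Frank–Wolfe then stays there. In this model the polynomial cost comes from starting at the barycenter.

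Our lower bound covers $n^\delta$ iterations, and so includes the 30 of Meng et al. when $n$ is large. We do not know whether it holds for runs of unlimited length. We have also not determined the threshold at $\alpha=\frac45$, for graphs of unequal orders, or for $p\to0$.

## Appendix A: The proof of Lemma 5

The idea is that a vertex is selected mainly because of its adjacencies to noncore vertices. We hide which vertex owns which list of such adjacencies, and show that the whole run can be computed while disclosing few owners. The disclosed owners are nearly uniform, so they seldom coincide across the two graphs.

Fix a positive $\delta<\min\{\epsilon\beta^*/4,\ (1-5\alpha/4)/4,\ 1/20\}$, and set
$$T=\lfloor n^\delta\rfloor,\qquad \Delta=\sqrt K\,n^{-\delta},\qquad h=K^{3/4}n^{-3\delta},\qquad r=\lceil h^2L^2/\Delta^2\rceil .$$
Since $s=O(K\sqrt{L/n})$, these satisfy
$$s+Tr+h^2/K=o(\Delta),\qquad \Delta+n^\delta K^2/n=o(h),\qquad h=o(k).\tag{6}$$

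Throughout this appendix we *define* $Z_1=X_1$, and leave the later iterations unchanged. By Lemma 4, this process agrees with ssSGM whp. Each $Z_t$ with $t\ge1$ is now a convex combination of $X_1,\dots,X_t$.

### Preliminaries: few noncore vertices come close to being selected

The *loss* of $X\in\Pi$ in iteration $t$ is $\langle M(Z_{t-1}),X_t-X\rangle\ge0$. A vertex of either graph is *close* if, in some iteration $2\le t\le T$, it is used by a matching of loss at most $56\Delta$.

**Lemma 6.** *Let $2\le t\le T$ and $X\in\Pi$.*

*(a) If $X$ uses a column $u$ that $X_t$ does not, then so does a matching of no greater loss whose other columns are all used by $X_t$. The same holds for rows.*

*(b) If $X$ has loss at most $14\Delta m$, then at most $m/2$ of the vertices it uses are not close.*

**Proof.** The symmetric difference of $X$ and $X_t$ consists of alternating cycles and paths. Pair each path having a surplus edge of $X$ with one having a surplus edge of $X_t$. Call these pairs, the other paths, and the cycles *pieces*.

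Exchanging along a single piece turns $X_t$ into a member of $\Pi$ with at most one new row and one new column. Every vertex used by $X$ but not by $X_t$ arises in this way. The losses of these matchings are nonnegative and sum to the loss of $X$, which proves (a). In (b), at most $m/4$ pieces have loss above $56\Delta$, and each brings in at most two vertices. ∎

**Lemma 7.** *Each noncore vertex is close with probability $O(TK/n)$.*

**Proof.** By symmetry, consider a noncore column $u$. Call a column *unused* if none of $X_1,\dots,X_T$ uses it. Noncore columns are exchangeable, so $u$ is used with probability at most $Tk/(n-K)$. It therefore suffices to bound the probability of the event $E$ that $u$ is close and unused and that $\|\bar A\|,\|\bar B\|\le C\sqrt n$. We show that, on $E$, a measure-preserving perturbation often causes one of two specified columns to be used.

*A witness.* On $E$, use Lemma 6(a) to choose an iteration $t$ and a matching $X\ni(i,u)$ of loss at most $56\Delta$ whose other columns are used by $X_t$. Let $w$ be row $i$ of $A\hat Z_{t-1}$, so that
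$$M(Z_{t-1})_{ij}=\sum_lw_lB_{lj}.$$
We have $\|w\|_\infty\le1$ and $\|w\|_1\le K$. Also $w$ has at most $TK$ nonzero entries, and it vanishes at unused nonseed columns.

Replacing $(i,u)$ in $X$ shows that $M(Z_{t-1})_{i'j'}\le M(Z_{t-1})_{iu}+56\Delta$ for all rows $i'$ and columns $j'$ that $X$ omits. The average of the $N-k$ omitted rows of $A$ is within $O(1)$ of $\theta\mathbf 1$ in Euclidean norm, and likewise for $B$. Moreover $\|\hat Z_{t-1}\|\le1$, and the vectors of row sums and of column sums of $\hat Z_{t-1}$ have norm at most $\sqrt K$. Averaging over $i',j'$ gives
$$\|w\|_1\ge M(Z_{t-1})_{iu}\ge\theta^2K-O(\sqrt K).\tag{7}$$

*A companion column.* Independently choose a uniform noncore column $u'\ne u$, and put
$$d_l=w_l(B_{lu'}-B_{lu}),\qquad V=\sum_ld_l^2,\qquad z_l=|w_l|B_{lu}.$$
On $E$ we have $\|\bar Bz\|_2^2=O(nK)$. So, given $E$, with probability $1-o(1)$ the column $u'$ is unused and $|(\bar Bz)_{u'}|\le K^{3/4}$. In that case (7) gives
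$$\sum_l|d_l|=\sum_l|w_l|(1-B_{lu}B_{lu'})\ge(1-\theta)\|w\|_1-K^{3/4}=\Omega(K).$$
By Cauchy–Schwarz, $V=\Omega(K/T)$.

Define the *restricted run* by forbidding columns $u,u'$ in every assignment problem, keeping the same orderings. A run in which $u,u'$ are unused equals its restricted run through iteration $T$. Because $Z_1=X_1$, the restricted run depends on the entries $B_{lu},B_{lu'}$ with $l\ne u,u'$ only through the sums $B_{lu}+B_{lu'}$, which enter $M(Z_0)$.

Condition on $u'$, the orderings, these sums, and all other entries of $A$ and $B$. The nonzero differences $B_{lu'}-B_{lu}$ then have independent uniform signs. Apply Hoeffding's inequality to each of the at most $Tn$ vectors $w$ that the restricted run can supply. Except with probability $O(n^{-3})$, all of them satisfy $|\sum_ld_l|\le3\sqrt{VL}$.

We have thus found an event $E'\subseteq E$, with $\mathbb P(E')\ge(1-o(1))\mathbb P(E)-O(n^{-3})$, on which $u'$ is unused and
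$$V=\Omega(K/T),\qquad \Big|\sum_ld_l\Big|\le3\sqrt{VL}.\tag{8}$$

*The perturbation.* For each $l\ne u,u'$ independently, with probability $L^{-2}$, exchange $B_{lu}$ and $B_{lu'}$, keeping $B$ symmetric. This preserves the law of $(A,B)$ and leaves the restricted run unchanged.

Fix an outcome in $E'$. With $Z_{t-1}$ held fixed, the value of $X_t$ is unchanged, while the value of $X$ rises by
$$\Gamma=\sum_{l\text{ exchanged}}d_l .$$
Its standard deviation is $(1+o(1))\sqrt V/L\to\infty$. By (8), both $\mathbb E\Gamma$ and $\Delta$ are of smaller order than this. The summands are bounded, so the Berry–Esseen theorem gives $\mathbb P(\Gamma>56\Delta)\ge\frac13$ for large $n$.

When $\Gamma>56\Delta$, the run on the perturbed graphs must use $u$ or $u'$. Otherwise it would equal the restricted run, and $X$ would beat $X_t$ in iteration $t$. Hence $\frac13\mathbb P(E')\le2Tk/(n-K)$. ∎

### Preliminaries: few vertices are much affected by their core adjacencies

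The next lemma is a standard decoupling estimate (see Vershynin, 2018, Chapter 6).

**Lemma 8.** *Let $Y=\sum_{\nu=1}^m\bar A_{e_\nu}\xi_\nu$, where each $\xi_\nu$ is either a constant in $[-1,1]$ or $\pm\bar B_{e'_\nu}$. Suppose no vertex pair occurs more than twice among the $e_\nu$. Then $\mathbb P(|Y-\mathbb EY|\ge x)\le4e^{-cx^2/m}$ for an absolute constant $c>0$.*

**Proof.** Group by $e_\nu$ the terms in which $\xi_\nu$ is constant or $e'_\nu=e_\nu$. Hoeffding's inequality applies to their sum.

The sum $Y'$ of the other terms has mean zero. Color the vertex pairs red or blue by fair coins, and let $Y''$ be the sum of the terms with $e_\nu$ red and $e'_\nu$ blue. Then $Y'$ is the average of $4Y''$ over colorings. Given the coloring and the blue entries, $Y''$ is a sum of at most $m$ independent centered variables bounded by $8$. Jensen's inequality and Hoeffding's lemma give $\mathbb Ee^{\lambda Y'}\le e^{C\lambda^2m}$ for all $\lambda$, and the tail bound follows. ∎

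Fix $10k$ noncore indices, called *decoys*. Let $W$ consist of $\mathcal C$ and the decoys, and let $F=U\setminus W$. Split row $i$ of $\bar A$ as $\bar A_i=A_i^{\rm in}+A_i^{\rm out}$, where $A_i^{\rm out}$ keeps the coordinates in $F$ and $A_i^{\rm in}$ keeps the rest. Split the rows of $\bar B$ in the same way.

A vertex $i\in W$ of $G$ is *exceptional for* $X\in\Pi$ if
$$\big|(A_i^{\rm in})^\top\hat X\xi\big|>\Delta\quad\text{for some }\ \xi\in\{\mathbf 1\}\cup\{B_j^{\rm in},B_j^{\rm out}:j\in U\}.$$
Exceptional vertices of $H$ are defined symmetrically.

**Lemma 9.** *Whp, every $X\in\Pi$ that uses at most $2h$ vertices of $W$ in each graph and has $\tau(X)\le\Delta/5$ has fewer than $r$ exceptional vertices in each graph.*

**Proof.** Suppose such an $X$ has $r$ exceptional vertices $i_1,\dots,i_r$ in $G$, with test vectors $\xi^{(1)},\dots,\xi^{(r)}$. Let $P$ be the part of $\hat X$ with rows in $W$. The seeds contribute at most $4s\le\Delta/4$ to each test. So, for suitable signs,
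$$Y=\sum_{\nu=1}^r\pm(A_{i_\nu}^{\rm in})^\top P\,\xi^{(\nu)}\ge\tfrac34r\Delta .$$

Now fix $P$, the vertices, the indices of the test vectors, and the signs. By (1), $|\mathbb EY|\le r(\tau(X)+1)\le r\Delta/4$. Lemma 8 applies with $m\le2hr$, so the displayed event has probability at most
$$4e^{-cr\Delta^2/(8h)}\le4e^{-chL^2/8}.$$
Since $r\le h$, there are only $e^{O(hL)}$ choices. The argument for $H$ is the same. ∎

### Proof of Lemma 5

**Cards.** The *card* of a vertex $i\in W$ of $G$ is $A_i^{\rm out}$, and similarly in $H$. The $22k$ cards are independent and identically distributed, and independent of all other entries. So we may generate each graph's cards as a list, and deal them to $W$ by a uniform bijection. Cards are distinguished by their positions in the list.

Treat as known the two lists, all entries of $A$ and $B$ that do not join $W$ to $F$, and the tie-breaking orderings. Only the two bijections are hidden. A vertex of either graph is *exposed* if it lies in $F$ or its card has been disclosed. A card is *face down* if its holder is undisclosed, and to *flip* it is to disclose its holder.

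The *value* of a card is the sum of its entries divided by $\sigma\sqrt{2nL}$. Whp every card's value is within $o(1)$ of its holder's score. Let $I_0$ be the set of $i\in\mathcal C$ whose two cards have values $g,g'$ with
$$(a-g)_++(a-g')_+\le(1-\epsilon/2)\beta^*.\tag{9}$$
This implies $g+g'\ge\sqrt\alpha+\epsilon\beta^*/2$. By Cramér's estimate,
$$\mathbb E|I_0|\le k\,n^{-(\sqrt\alpha+\epsilon\beta^*/2)^2/2+o(1)}=o(\Delta).$$
Call a card *high* if its value is at least $a-\beta^*=\sqrt\alpha-\sqrt{1-\alpha}$. Both cards in (9) must be high. Since $\alpha>\frac12$, whp at most $k$ cards are high. This is a property of the lists, and we assume it from now on.

**Simulating the first iteration.** Disclose the set $I_0$ and both cards of each of its members. Then flip, one at a time, all face-down cards of value at least $a-\delta/2$. The expected number of these flips is $O(n^\delta K^2/n)=o(h)$.

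We have $\beta\le(1-\epsilon+o(1))\beta^*$. By Lemma 3(a) with small $\eta$, whp $X_1$ uses only exposed vertices. The entries of $M(Z_0)$ between exposed vertices are known, because the degree of a vertex in $F$ does not depend on the deal. The simulation takes the first maximizer among matchings of exposed vertices, and whp this is $X_1$.

**Simulating iteration $t\ge2$.** Suppose $X_1,\dots,X_{t-1}$ use only exposed vertices. Which vertices of $W$ are exceptional for $X_{t-1}$ is then known: each test involves only coordinates at seeds and exposed vertices, and the test vectors $B_j^{\rm out}$ or $A_j^{\rm out}$ with $j\in W$ run through a known list. Disclose the cards of all these exceptional vertices.

We now evaluate the assignment problem lazily, as is done for shortest paths by Dellin and Srinivasa (2016). Write $M=M(Z_{t-1})$. Up to an error of at most $4$ from the diagonals,
$$M_{ij}=(\theta\mathbf 1+\bar A_i)^\top\hat Z_{t-1}(\theta\mathbf 1+\bar B_j).\tag{10}$$
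Form a matrix $\tilde M$ whose rows and columns are indexed by exposed vertices and face-down cards. Between exposed vertices it equals $M$. For every other entry, take the right side of (10), delete the "in" part of each unexposed endpoint, and add $7\Delta$. This matrix is known.

An unexposed vertex is exceptional for none of $X_1,\dots,X_{t-1}$. Hence each deletion changes (10) by at most $3\Delta$. Identifying cards with their holders, we obtain
$$0<\tilde M_{ij}-M_{ij}\le14\Delta\quad\text{whenever $i$ or $j$ is unexposed.}\tag{11}$$

Choose a $k$-pair matching $\tilde X$ that is optimal for $\tilde M$, by a fixed rule using only known information. If it uses face-down cards, flip them one at a time; we call these flips a *batch*. Update $\tilde M$ and repeat, until $\tilde X$ uses no face-down card.

At that point $\tilde M$ and $M$ have the same optimal value. By the strict inequality in (11), every maximizer for $M$ uses only exposed vertices. So $X_t$ is known. So is $Z_t$, since the line search involves only seeds and exposed vertices. Thus, whenever the simulation gets $X_1$ right, it reproduces the whole run.

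If a batch has $m$ cards, then (11) gives
$$\langle M,\tilde X\rangle+14\Delta m\ge\langle\tilde M,\tilde X\rangle\ge\langle\tilde M,X_t\rangle\ge\langle M,X_t\rangle .$$
By Lemma 6(b),
$$\text{at least half of the holders in every batch are close.}\tag{12}$$

**The holder of a flipped card.** Each decision of the simulation depends only on what is already known. So, given the history, the two bijections are uniform among those that agree with the disclosures and make (9) fail for every $i\in\mathcal C\setminus I_0$.

Call a flip *regular* if at most $4k$ cards have been disclosed before it. We claim that, for a regular flip and any $i\in\mathcal C$,
$$\mathbb P(\text{the holder is }i\mid\text{history})\le\frac1{5k}.\tag{13}$$
Indeed, take an admissible deal in which $i$ holds the card. In the same graph, at least $10k-4k-k=5k$ unexposed decoys hold cards that are not high. Trading cards between $i$ and any one of them gives another admissible deal, since $i$ then fails (9). The original deal can be recovered by looking at who now holds the flipped card. This proves (13).

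**Counting.** Call a flip a *coincidence* if its holder is in $\mathcal C$ and the same index is already exposed in the other graph. Whp the simulation gets $X_1$ right, the conclusion of Lemma 9 holds, and so do the following statements.

1. We have $|I_0|=o(\Delta)$, and the first iteration makes $o(h)$ flips. This is Markov's inequality.
2. Only $o(h)$ decoys are close. By Lemma 7, their expected number is $O(TK^2/n)=o(h)$.
3. For every $j\ge h$, at most $j/4$ of the first $j$ flips are regular and have a holder in $\mathcal C$. By (13), each flip has conditional probability at most $\frac15$ of being such a flip, so Azuma's inequality and a sum over $j$ apply.
4. Only $o(\Delta)$ coincidences occur while at most $2h$ cards are disclosed. By (13), their expected number is at most $(2h+1)\cdot2h/(5k)=o(\Delta)$.

On this event we prove the following by induction on $t\le T$: by the end of iteration $t$, at most $h$ flips have been made, and at most $2r(t-1)$ cards have been disclosed for exceptional vertices. The case $t=1$ is statement 1.

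Assume the claim for $t$. By (6), at most $h+2|I_0|+2rT\le2h$ cards are disclosed. If $i\in\mathcal C$ is exposed in both graphs, then either $i\in I_0$, or its later exposure was as an exceptional vertex or by a coincidence. Therefore
$$\#\{i\in\mathcal C: i\text{ is exposed in both graphs}\}\le|I_0|+2rT+o(\Delta)=o(\Delta).\tag{14}$$
In particular $\tau(X_t)\le\Delta/5$. By Lemma 9, iteration $t+1$ discloses at most $2r$ cards for exceptional vertices.

Suppose that a batch in iteration $t+1$ is the first to raise the total number of flips above $h$, and let $j>h$ be the total when that batch ends. A batch has at most $2k$ cards and $2h+2k\le4k$, so all $j$ flips are regular. By (12) and statement 1, at least $(j-o(h))/2$ of their holders are close. By statements 2 and 3, at most $j/4+o(h)$ are close. This contradiction completes the induction.

Hence (14) holds at the end of iteration $T$. Every correct pair in $X_1,\dots,X_T$ is counted there, and $\Delta\le\sqrt K$. ∎

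## Appendix B: The proof of Lemma 4

Let $R$ be the set of rows of $X_1$, and let $\phi:R\to U$ be its injection. Write
$$f\big(Z_0+\lambda(X_1-Z_0)\big)=f(Z_0)+2\lambda\ell+\lambda^2q,\qquad \ell=\langle M(Z_0),X_1-Z_0\rangle .$$

By the spectral bound, whp the averages $\bar x,\bar y$ of the $x_i$ and $y_j$ are $O(n^{-1/2})$, so the average scores are $o(1)$. As in Lemma 3, whp each graph has $k$ scores of at least $a/2$. Hence (5) gives
$$\ell\ge(a-o(1))k\kappa=\Omega\big(K^2\sqrt{L/n}\big).$$
It suffices to prove that whp $q\ge-o(K^2\sqrt{L/n})$, since $f$ then increases along the whole segment.

**Centering.** Direct expansion gives
$$q=\sum_{i,i'\in R}A_{ii'}B_{\phi(i)\phi(i')}-2k\sum_{i\in R}(\theta+x_i)(\theta+y_{\phi(i)})+k^2(\theta+\bar x)(\theta+\bar y).$$
For $e=\{i,i'\}\subseteq R$, put $\mu_e=\theta+x_i+x_{i'}$ and $\mu'_e=\theta+y_{\phi(i)}+y_{\phi(i')}$. Whp all $x_i,y_j$ are $O(\sqrt{L/n})$, and $K\ge\sqrt n$. So both $2\sum_e\mu_e\mu'_e$ and the negative of the last two terms of $q$ equal
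$$\theta^2k^2+2\theta k\sum_{i\in R}(x_i+y_{\phi(i)})+O(K^2/\sqrt n).$$
Consequently
$$q=2\sum_{e\subseteq R}\big(A_eB_{\phi(e)}-\mu_e\mu'_e\big)+O(K^2/\sqrt n).\tag{15}$$

**Pairs that may be correlated.** Let $R'$ be the set of $i\in R$ with $i\in\mathcal C$ or $\phi(i)\in\mathcal C$, and write $|R'|=\tau(X_1)+m$. By Lemma 3(a), $m$ is at most the number of core vertices, in either graph, with score at least $a-3\eta$. So whp $m\le K^2n^{-1+6\eta}$.

Since $\mu_e\mu'_e=\theta^2+O(\sqrt{L/n})$, inequality (3) shows that the pairs $e\subseteq R'$ contribute to the sum in (15) at least
$$\varrho\sigma^2\binom{\tau(X_1)}2-C\big(\tau(X_1)+m\big)^{3/2}\sqrt L\ \ge\ -O\big(L^2+m^{3/2}\sqrt L\big).$$
Taking $9\eta<1-\alpha$, this is $-O(K^2/\sqrt n)$.

**The other pairs.** For every other $e\subseteq R$, neither $e$ nor $\phi(e)$ lies inside the core. Write
$$A_eB_{\phi(e)}-\mu_e\mu'_e=B_{\phi(e)}(A_e-\mu_e)+\mu_e(B_{\phi(e)}-\mu'_e).$$
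Let $\mathcal G$ be the $\sigma$-field generated by $B$, the orderings, all the $x_i$, and the entries of $A$ at the seeds. It determines $X_1$. We show that, for any uniformly bounded $\mathcal G$-measurable coefficients $c_e$, the sum $Y=\sum_ec_e(A_e-\mu_e)$ over these pairs satisfies
$$\|Y\|_2:=(\mathbb EY^2)^{1/2}=O(K^2/\sqrt n).\tag{16}$$
This bound, its counterpart with the graphs exchanged, and Chebyshev's inequality prove the lemma. We use degree-preserving switchings (see McKay and Wormald, 1990) and a second-moment argument in the manner of Chatterjee (2007).

Fix a vertex pair $e=\{i,i'\}$, and work on the $\mathcal G$-measurable event that it occurs in $Y$. Let $\mathcal G_e$ be generated by $\mathcal G$ and the other entries of $A$ inside $R$. Put $S=U\setminus(\mathcal C\cup R)$. For $z=\pm1$, let $\nu_z$ count the ordered pairs of distinct $u,u'\in S$ with $A_{uu'}=z$ and $A_{iu}=A_{i'u'}=-z$.

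Suppose $A_e=z$ and $(u,u')$ is counted by $\nu_z$. Negating the four entries on this cycle preserves the probability of the outcome, as none of them is a core pair. It also preserves the data in $\mathcal G_e$. This involution shows that
$$\mathbb E\big[A_e\,\nu_{A_e}\mid\mathcal G_e\big]=0 .$$

Let $\tilde x_i=|S|^{-1}\sum_{u\in S}\bar A_{iu}$. Then
$$\begin{aligned}\frac{8\nu_z}{|S|^2}&=\frac1{|S|^2}\sum_{u\ne u'}(1+zA_{uu'})(1-zA_{iu})(1-zA_{i'u'})\\&=(1+z\theta)(1-z\theta-z\tilde x_i)(1-z\theta-z\tilde x_{i'})+O\Big(\frac{1+\|\bar A\|}n\Big).\end{aligned}$$
The product equals $\sigma^2\big(1-z(\theta+\tilde x_i+\tilde x_{i'})\big)+O(|\tilde x_i\tilde x_{i'}|)$. Hence
$$\mathbb E[A_e-\mu_e\mid\mathcal G_e]=\mathbb E[D_e\mid\mathcal G_e]\tag{17}$$
for a random variable $D_e$ with
$$|D_e|\le C\Big(|\tilde x_i-x_i|+|\tilde x_{i'}-x_{i'}|+x_i^2+x_{i'}^2+\frac{1+\|\bar A\|}n\Big).$$

The vector $\mathbf 1_S/|S|-\mathbf 1_U/N$ has norm $O(\sqrt K/n)$. Therefore
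$$\sum_{i\in R}(\tilde x_i-x_i)^2=O\big((1+\|\bar A\|^2)K/n^2\big).$$
Together with $\mathbb E\|\bar A\|^2=O(n)$ and $\mathbb E\max_ix_i^4=O(L^2/n^2)$, this gives $\mathbb E\sum_eD_e^2=O(K^2/n)$. By Cauchy–Schwarz, $\big\|\sum_e|D_e|\big\|_2=O(K^2/\sqrt n)$.

Finally, $Y_e=Y-c_e(A_e-\mu_e)$ is $\mathcal G_e$-measurable and differs from $Y$ by $O(1)$. By (17),
$$\mathbb EY^2=\mathbb E\sum_ec_eD_eY_e+O(K^2)\le C\big(\|Y\|_2+1\big)\frac{K^2}{\sqrt n}+CK^2 .$$
Since $K\le K^2/\sqrt n$, this implies (16). ∎
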